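\documentclass{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\re}{\operatorname{Re}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{A Transfer Principle for Tail Bounds,\\ from Independent Sums to Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

Let $Z_1,Z_2,\ldots$ be real random variables adapted to a filtration $(\Fc_t)$, and let $\mu_t$ be the conditional law of $Z_t$ given $\Fc_{t-1}$. Given nonempty families $\Pc_1,\Pc_2,\ldots$ of laws on $\R$, we call the sequence \emph{admissible} if $\mu_t\in\Pc_t$ almost surely for every $t$. For example, an independent sequence $Y_1,Y_2,\ldots$ is admissible if each $Y_t$ has its law in $\Pc_t$.

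Many martingale inequalities are statements about all admissible sequences. In Azuma's inequality, $\Pc_t$ consists of the centered laws on an interval. Shamir \cite{shamir} treated a family of unbounded laws:

\begin{theorem}[Shamir]
Let $b>1$ and $c>0$, and let each $\Pc_t$ consist of the centered laws which give mass at most $be^{-ca^2}$ to each of $(a,\infty)$ and $(-\infty,-a)$, for all $a>0$. Then for $\delta\in(0,1)$, every admissible sequence satisfies
\[
\Pr\left(\sum_{t=1}^T Z_t>\sqrt{\frac{28bT\log(1/\delta)}{c}}\right)\le\delta .
\]
\end{theorem}

Behind this result is the expectation that a bound which holds for independent variables should also hold for martingales. This is usually verified one family at a time, by checking that a particular proof survives conditioning. Our goal is to prove it for all families at once, using only the \emph{statement} of the bound for independent variables. For $\epsilon\in(0,1]$ we write
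\[
C_\epsilon=\exp\left(C\log^{12}(2/\epsilon)\right),
\]
where $C$ is a universal constant which may differ between statements.\footnote{We have not optimized $C$ or the exponent $12$, and the bounds are not intended for numerical use.}

\begin{theorem}[Transfer Principle]\label{thm:main}
Let $\Pc_1,\ldots,\Pc_T$ be arbitrary, and let $x\in\R$, $R>0$ and $\delta\ge0$. Suppose that every independent admissible sequence satisfies
\[
\Pr\left(\sum_{t=1}^T Y_t>x\right)\le\delta\qquad\text{and}\qquad
\Pr\left(\sum_{t=1}^T Y_t<x-R\right)\le\frac1{100}.
\]
Then for every admissible sequence and every $\epsilon\in(0,1]$,
\[
\Pr\left(\sum_{t=1}^T Z_t>x+\epsilon R\right)\le C_\epsilon\,\delta .
\]
\end{theorem}

No moment, symmetry or convexity assumption is made, and $C_\epsilon$ does not depend on $T$, $\delta$ or the families. The second hypothesis only fixes a scale. At the end of the note we show that it cannot be dropped, and that $C_\epsilon$ cannot be replaced by $O(\epsilon^{-1.44})$. We do not know whether some polynomial in $1/\epsilon$ suffices.

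Since $C_\epsilon$ grows slowly, sharp constants in exponents are preserved. Suppose, for instance, that independent admissible sequences satisfy $\Pr(|\sum_tY_t|>x)\le e^{-I(x)}$ for all $x>0$, where $I(x)=cx^\alpha$ and $c,\alpha>0$. Taking $\epsilon$ of order $1/I(x)$, we get for all admissible sequences that
\[
\Pr\Big(\Big|\sum_tZ_t\Big|>x\Big)\le\exp\left(-I(x)+O_\alpha(\log^{12}I(x))\right)\qquad\text{when } I(x)\ge2.
\]
Maximal inequalities follow as well. Strong laws, and upper bounds in laws of the iterated logarithm, transfer with no loss at all.

\begin{corollary}\label{cor:max}
Let $x>0$. If $\Pr(|\sum_{t\le k}Y_t|>x)\le\delta$ for all $k\le T$ and all independent admissible sequences, then every admissible sequence satisfies
$\Pr(\max_{k\le T}|\sum_{t\le k}Z_t|>(1+\epsilon)x)\le C_\epsilon\delta$.
\end{corollary}

\begin{corollary}\label{cor:as}
Let $0<a_1\le a_2\le\cdots$ tend to infinity. If $\limsup_k|\sum_{t\le k}Y_t|/a_k\le1$ almost surely for every independent admissible sequence, then the same holds for every admissible sequence.
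\end{corollary}

We derive \thmref{thm:main} from the following result, in which no families are fixed in advance.

\begin{theorem}\label{thm:event}
Let $Z_1,\ldots,Z_T$ be adapted, let $v>0$ and $\epsilon\in(0,1]$, and let $A$ be an event of positive probability on which $\sum_tZ_t^2\le v$. Then there is an event $B\subseteq A$ of positive probability, such that independent variables $Y_t$ with the averaged laws $\E[\mu_t|B]$ satisfy
\[
\Pr\left(\left|\sum_{t=1}^TY_t-\E\left[\sum_{t=1}^TZ_t\,\middle|\,B\right]\right|\le\epsilon\sqrt v\right)\ge\frac{\Pr(A)}{C_\epsilon}.
\]
\end{theorem}

If a constraint $\sum_t\int h_t\,d\mu_t\le1$ with $h_t\ge0$ holds on $A$, then the averaged laws inherit it. So \thmref{thm:event} also accommodates hypotheses of Freedman's type, such as a bound on the total conditional variance of a martingale.

The closest earlier results that we know are due to Bentkus \cite{bentkus}, building on work of Eaton and Pinelis. For families defined by bounds on ranges and variances, he dominates martingale tails by a small constant times an interpolated binomial tail. These bounds are sharper than ours where they apply, but they rely on a single law being extremal for a whole class of convex functions. Jakubowski's principle of conditioning \cite{jakubowski} transfers weak limit theorems, and gives no relative control of small probabilities. Decoupling inequalities \cite{hitczenko,delapena} compare adapted and conditionally independent sums at the price of a constant factor in the size of the deviation. Brand\~ao, Harrow, Lee and Peres \cite{bhlp} show that adaptive choice from fixed convex families does not change asymptotic error exponents in hypothesis testing. \thmref{thm:main} can also be read as a bound on an adaptivity gap, of the kind studied for expected rewards in \cite{gns}, but for the probability of an arbitrarily rare event.

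The proof uses several known ideas. \eqref{eq:csiszar} below is an adapted form of an entropy inequality of Csisz\'ar \cite{csiszar}. Fourier estimates for the probability that a sum hits its mean appear in \cite{klp}, and the use of dissociated frequencies to generate a large spectrum comes from additive combinatorics \cite{chang}. Conditioning on a small amount of information to obtain product-like behavior is also a familiar theme; see \cite{austin}.

\subsection*{Proof of \thmref{thm:event}}

Write $D$ for relative entropy. For a finitely supported law $Q$ on $\R^T$ with marginals $Q_t$, let $\TC(Q)=D(Q\|\bigotimes_tQ_t)$ be its total correlation. For any laws $\lambda_t$,
\begin{equation}\label{eq:tc}
D\Big(Q\,\Big\|\bigotimes_t\lambda_t\Big)=\TC(Q)+\sum_tD(Q_t\|\lambda_t).
\end{equation}
We will couple the laws of the $Z_t$ given $B$ so that their sum is almost constant, and yet the total correlation is small. The obstacles to this are arithmetic. \lemref{lem:local} constructs the coupling when they are absent, and \lemref{lem:cond} removes them by conditioning.

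Throughout, $n$ is an integer larger than a suitable universal constant, and
\[
\Theta=2^{2n},\qquad s=2^{-3n},\qquad K=20n^2,\qquad \gamma=\frac1{200K},\qquad \tau=\frac{\gamma}{10n^2}.
\]
Let $e(u)=\exp(2\pi iu)$, let $\|u\|$ be the distance from $u$ to $\Z$, and let $\Xi_d=[-\Theta,\Theta]\times[-\frac12,\frac12]^d$. For $\xi,\eta\in\R^{1+d}$ we write $\xi\equiv\eta$ if $\xi-\eta\in\{0\}\times\Z^d$.

Suppose we are given laws $\nu_t$ on sets $E_t\subset\R$, and maps $w_t:E_t\to\Z^d$. We then put $V_t(z)=(z,w_t(z))$ and
\[
\osc(\xi)=\max_t\sup_{z,z'\in E_t}|\xi\cdot(V_t(z)-V_t(z'))|,\qquad
q_t(\xi)=\iint\|\xi\cdot(V_t(z)-V_t(z'))\|^2\,d\nu_t(z)\,d\nu_t(z').
\]
Note that $\osc$ is a seminorm, and that $q_t(\xi)=q_t(\eta)$ if $\xi\equiv\eta$. We call $\xi$ \emph{flat} if $\xi\equiv\eta$ for some $\eta$ with $\osc(\eta)\le\gamma$.

\begin{lemma}\label{lem:local}
Let $0\le d\le3n$. Suppose that the $\nu_t$ have finite supports $E_t$, that their variances sum to at most $1$, and that each coordinate of each $w_t$ is $2^{5n}$-Lipschitz. Suppose also that
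\begin{enumerate}
\item[(i)] $\sum_t\int w_t\,d\nu_t\in\Z^d$;
\item[(ii)] every $\xi\in\Xi_d$ with $\sum_tq_t(\xi)\le K$ is flat.
\end{enumerate}
Then the $\nu_t$ have a coupling $Q$ with $\TC(Q)\le K$, under which $\sum_tz_t$ is always within $2^{-n}$ of its mean.
\end{lemma}

\begin{proof}
We first fix a smoothing kernel. Let $a=2^{-n}/(2n^2)$, and let $\rho$ be the probability density proportional to $(\sin(\pi a\theta)/(\pi a\theta))^{2n^2}$. The integral of the latter function lies between $1$ and $1/a$, so
\[
\rho\ge2^{-2n}\ \text{ on }[-1,1],\qquad \int_{|\theta|>\Theta}\rho(\theta)\,d\theta\le2\Theta(a\Theta)^{-2n^2}\le e^{-K}.
\]
The function $\psi(u)=\int e(\theta u)\rho(\theta)d\theta$ is a multiple of the $2n^2$-fold convolution of the uniform density on $[-a/2,a/2]$. Thus it is continuous, takes values in $[0,1]$, and vanishes for $|u|>2^{-n-1}$.

Let $\mathcal C$ be the compact convex set of tuples $\nu'=(\nu_t')$ of laws such that
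\[
|\nu_t'-\nu_t|\le\frac{\nu_t}2\ \text{ pointwise},\qquad
\sum_t\int w_t\,d(\nu_t'-\nu_t)=0,\qquad
\Big|\sum_t\int z\,d(\nu_t'-\nu_t)\Big|\le2^{-n-1}.
\]
Fix $\nu'\in\mathcal C$, let $Y_t\sim\nu_t'$ be independent, and put $X_t=V_t(Y_t)-\E V_t(Y_t)$. Write $X=\sum_tX_t=(X^0,X^w)$, and note that $X^w\in\Z^d$ by (i). Define the weight
\[
F=\psi(X^0)\mathbf 1\{X^w=0\}=\int_{\R\times[-1/2,1/2]^d}e(\xi\cdot X)\rho(\xi_0)\,d\xi .
\]
We claim that for all $t$ and $z\in E_t$,
\begin{equation}\label{eq:ratio}
\E F\ge e^{-K}\qquad\text{and}\qquad\big|\E[F|Y_t=z]-\E F\big|\le\tfrac13\E F.
\end{equation}

Let $\phi_t(\xi)=\E e(\xi\cdot X_t)$, $\Phi=\prod_t\phi_t$ and $\Phi_{t,z}(\xi)=\E[e(\xi\cdot X)|Y_t=z]$. Since $X^w\in\Z^d$, both $\Phi$ and $\Phi_{t,z}$ are invariant under $\equiv$. Let $G=\{\xi\in\Xi_d:\sum_tq_t(\xi)\le K\}$. From $\cos2\pi u\le1-8\|u\|^2$ and $\nu_t'\ge\nu_t/2$ we get $|\phi_t|^2\le1-2q_t$, so $|\phi_t|\le e^{-q_t}$. As $q_t\le1$, both $|\Phi|$ and $|\Phi_{t,z}|$ are at most $e^{1-K}$ on $\Xi_d\setminus G$. Therefore the frequencies outside $G$ contribute at most $4e^{-K}$ in absolute value to each of $\E F$ and $\E[F|Y_t=z]$.

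Now let $\xi\in G$, and use (ii) to choose $\eta\equiv\xi$ with $\osc(\eta)\le\gamma$. Then $|\eta\cdot X_t|\le\gamma$, and $\Var(\eta\cdot X_t)\le2q_t(\xi)$ because $\nu_t'\le\frac32\nu_t$. Hence $\re\phi_t(\eta)\ge\frac12$, and the inequality $|\sin u-u|\le|u|^3/6$ gives $|\operatorname{Im}\phi_t(\eta)|\le84\gamma q_t(\xi)$. It follows that $\sum_t|\arg\phi_t(\eta)|\le168\gamma K\le1$, so
\[
\re\Phi(\xi)\ge\frac{|\Phi(\xi)|}2,\qquad
|\Phi_{t,z}(\xi)-\Phi(\xi)|=|\Phi(\xi)|\,\frac{|e(\eta\cdot(V_t(z)-\E V_t(Y_t)))-\phi_t(\eta)|}{|\phi_t(\eta)|}\le4\pi\gamma|\Phi(\xi)|\le\frac{\re\Phi(\xi)}{10}.
\]
On the cube $[-2^{-6n},2^{-6n}]^{1+d}$, all the maps $z\mapsto\xi\cdot V_t(z)$ are $\frac1{100}$-Lipschitz. So this cube lies in $G$, and on it $\re\Phi\ge1-2\pi^2\Var(\xi\cdot X)\ge\frac12$. Thus
\[
I:=\int_G\re\Phi(\xi)\rho(\xi_0)\,d\xi\ge2^{-6n(3n+1)-2n-1}\ge400e^{-K}.
\]
We conclude that $|\E F-I|\le0.01I$ and $|\E[F|Y_t=z]-I|\le0.11I$, which proves \eqref{eq:ratio}.

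Let $Q$ have density $F/\E F$ with respect to $\bigotimes_t\nu_t'$. By \eqref{eq:ratio}, $|Q_t-\nu_t'|\le\nu_t'/3\le\nu_t/2$. Under $Q$ we also have $X^w=0$ and $|X^0|\le2^{-n-1}$. Therefore
\[
\nu'\mapsto(\nu_t+\nu_t'-Q_t)_{t}
\]
is a continuous map from $\mathcal C$ to itself. By Brouwer's theorem it has a fixed point, at which $Q_t=\nu_t$ for all $t$. For this $Q$, the sum is within $2^{-n-1}+2^{-n-1}$ of $\sum_t\int z\,d\nu_t$. Finally, \eqref{eq:tc} and $F\le1$ give $\TC(Q)\le D(Q\|\bigotimes_t\nu_t')\le\log(1/\E F)\le K$.
\end{proof}

\begin{lemma}\label{lem:cond}
Let $Z_1,\ldots,Z_T$ be arbitrarily dependent, finitely valued random variables with $\sum_tZ_t^2\le1$. Then there is an event $B$ with $\Pr(B)\ge e^{-O(n^{12})}$, such that the laws of the $Z_t$ given $B$ have a coupling $Q$ with $\TC(Q)=O(n^{11})$, under which $\sum_tz_t$ is always within $2^{1-n}$ of its mean.
\end{lemma}

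\begin{proof}
Call $Z_t$ a \emph{jump} if $|Z_t|>s$. Each outcome has at most $2^{6n}$ jumps. If the times are colored independently and uniformly with $2^{12n}$ colors, then the jumps get distinct colors with probability at least $1/2$. So we can fix a coloring for which the event $B_0$ that all jumps have distinct colors has probability at least $1/2$. On $B_0$, define the \emph{label} of a color to be $\lfloor Z_t/s\rfloor$ if the color has a jump $Z_t$, and $\emptyset$ otherwise. There are at most $2/s+2$ possible labels.

\medskip\noindent\emph{The iteration.} We construct events $B_0\supseteq B_1\supseteq\cdots$. At stage $d$, some colors are \emph{frozen}, and their labels are constant on $B_d$. A time is frozen if its color is, and \emph{free} otherwise. Let $\nu_t$ be the law of $Z_t$ given $B_d$. Let $E_t$ be the support of $\nu_t$ if $t$ is free, and $E_t=[-s,s]$ if $t$ is frozen. We maintain maps $w_t:E_t\to\Z^d$, equal to zero for frozen $t$, with the following properties. Here vectors are padded with zeros as $d$ grows, and $e_0=(1,0,\ldots,0)$.
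\begin{enumerate}
\item[(a)] There are vectors $f_j=(\xi^j,-1)$, $1\le j\le d$, with $\xi^j\in\Xi_{j-1}$ and $\osc(f_j)\le\tau$.
\item[(b)] The sum $W=\sum_{t\text{ free}}w_t(Z_t)$ is constant on $B_d$.
\item[(c)] There are reals $\beta_1,\ldots,\beta_d$ with $|\beta_j|\le j\Theta$, whose $2^d$ subset sums are more than $\tau$ apart. Moreover, $\beta_je_0\equiv\sum_{i\le j}c_{ji}f_i$ for some coefficients with $\sum_i|c_{ji}|\le j$.
\end{enumerate}
At stage $0$ nothing is frozen. Property (c) gives $2^d\le1+d^2\Theta/\tau$, which is false for $d=3n$. So stage $3n$ is never reached.

Property (a) implies a Lipschitz bound. For $z,z'\in E_t$, write $V_t(z)-V_t(z')=(\Delta_0,\ldots,\Delta_d)$. For $j\ge1$, $\Delta_j$ is an integer within $1/2$ of $\xi^j\cdot(\Delta_0,\ldots,\Delta_{j-1})$, so $|\Delta_j|\le2\Theta|\Delta_0|+\sum_{1\le i<j}|\Delta_i|$. By induction, for $j\le3n$,
\begin{equation}\label{eq:lip}
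|\Delta_j|\le2^j\Theta|z-z'|\le2^{5n}|z-z'|.
\end{equation}

We stop if every $\xi\in\Xi_d$ with $\sum_{t\text{ free}}q_t(\xi)\le K$ is flat. Otherwise, take such a $\xi$ which is not flat, and set $f_{d+1}=(\xi,-1)$. Since $f_1,\ldots,f_d$ are triangular, we can choose $\alpha_d,\ldots,\alpha_1\in[-\frac12,\frac12]$, in this order, so that
\[
\xi\equiv\beta e_0+\sum_{j\le d}\alpha_jf_j\qquad\text{for some }\beta\text{ with }|\beta|\le(d+1)\Theta .
\]
Suppose that $\beta$ were within $\tau$ of a combination of $\beta_1,\ldots,\beta_d$ with coefficients in $\{-1,0,1\}$. By (a), (c) and $\osc(e_0)\le2$, we would have $\xi\equiv\eta$ with $\osc(\eta)\le(2+\sum_{j\le d}j+d/2)\tau\le\gamma$, a contradiction. So (c) continues to hold with $\beta_{d+1}=\beta$, since $\beta e_0\equiv f_{d+1}-\sum_j\alpha_jf_j$.

To restore (a), choose for each free $t$ a real $c_t$ with $\int\|\xi\cdot V_t-c_t\|^2d\nu_t\le q_t(\xi)$. Let the new coordinate of $w_t(z)$ be an integer nearest to $\xi\cdot V_t(z)-c_t$. Call a free time \emph{bad} on a given outcome if $\|\xi\cdot V_t(Z_t)-c_t\|>\tau/2$. By Markov's inequality, with conditional probability at least $1/2$ there are at most $N=8K/\tau^2=O(n^{10})$ bad times. Condition on this. The set of colors of the bad times, together with their labels, now has at most $2^{16nN}$ possible values. Condition on the likeliest one, freeze these colors, and reset $E_t=[-s,s]$ and $w_t=0$ at their times. The remaining free times are never bad, so there $f_{d+1}\cdot V_t$ oscillates by at most $\tau$. At frozen times, each $f_j\cdot V_t$ oscillates by at most $2s\Theta\le\tau$. This gives (a).

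To restore (b), note that $|\Delta_j|\le\Delta_j^2\le2^{10n}(z-z')^2$ for $j\ge1$, by integrality and \eqref{eq:lip}. Since $\sum_tZ_t^2\le1$, each coordinate of the new $W$ varies by at most $4\cdot2^{10n}$. So $W$ takes $2^{O(n^2)}$ values, and conditioning on the likeliest one defines $B_{d+1}$.

Each stage costs a factor $e^{O(n^{11})}$ in probability and freezes $O(n^{10})$ colors. Hence the final event $B$ has probability at least $e^{-O(n^{12})}$, and the number $m$ of frozen colors is $O(n^{11})$.

\medskip\noindent\emph{The coupling.} Independently for each frozen color with a nonempty label, sample the time and value of its unique jump according to their joint law given $B$. Let $J$ be the set of sampled times. Let $\tilde\nu_t=\nu_t$ if $t$ is free, and let $\tilde\nu_t$ be $\nu_t$ conditioned on $[-s,s]$ if $t$ is frozen. (If $\nu_t([-s,s])=0$, then $t$ is always in $J$, and we take $\tilde\nu_t$ to be the point mass at $0$.) This conditioning does not increase second moments. By \eqref{eq:lip}, property (b) and the stopping rule, \lemref{lem:local} applies to $(\tilde\nu_t)_{t\notin J}$. Sample the coordinates outside $J$ from the coupling it provides. The resulting law $Q$ has marginals $\nu_t$.

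We bound $\TC(Q)$ by the chain rule, first revealing the jumps at frozen times. Fix a frozen color with a nonempty label, and let $\pi_t$ be the probability that its jump is at time $t$. Its contribution to the relative entropy is
\[
\sum_t\pi_t\log\frac1{\prod_{t'\ne t}(1-\pi_{t'})}=\sum_t(1-\pi_t)\log\frac1{1-\pi_t}\le\sum_t\pi_t=1 .
\]
Under $\bigotimes_t\nu_t$, given the revealed jumps, the other coordinates are independent with laws $\tilde\nu_t$. So they contribute at most $K$, and $\TC(Q)\le m+K$.

Given the sampled jumps, the sum is within $2^{-n}$ of its conditional mean, which equals a constant plus $\sum_{t\in J}(z_t-\int z\,d\tilde\nu_t)$. Since the labels are fixed, each color's term varies by at most $3s$. So the conditional mean is within $3sm\le2^{-n}$ of the overall mean.
\end{proof}

\begin{proof}[Proof of \thmref{thm:event}]
By scaling, assume $v=1$. Choose a sufficiently large $n=O(\log(2/\epsilon))$ with $2^{2-n}\le\epsilon$. For $|z|\le1$, let $r(z)$ be $z$ rounded toward zero to a multiple of $2^{-n}/T$, and let $r(z)=2$ otherwise. Apply \lemref{lem:cond} to the variables $r(Z_t)$ under $\Pr(\cdot|A)$, obtaining $B\subseteq A$ and $Q$. Let $\mu_t^r$ be the image of $\mu_t$ under $r$, and let $\lambda_t=\E[\mu_t^r|B]$, which is the law of $r(Y_t)$. We claim that
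\begin{equation}\label{eq:csiszar}
\sum_tD(Q_t\|\lambda_t)\le\log\frac1{\Pr(B)} .
\end{equation}
Almost surely $r(Z_t)$ is an atom of $\mu_t^r$, so $Q_t$ has a density $h_t$ with respect to $\lambda_t$. The variable $H_t=\int h_t\,d\mu_t^r$ is $\Fc_{t-1}$-measurable, is almost surely positive on $B$, and satisfies $\E[H_t|B]=1$. With the convention $0/0=0$, the product $M=\prod_th_t(r(Z_t))/H_t$ has $\E M\le1$. Applying Jensen's inequality twice,
\[
\log\frac1{\Pr(B)}\ge\E[\log M|B]=\sum_tD(Q_t\|\lambda_t)-\sum_t\E[\log H_t|B]\ge\sum_tD(Q_t\|\lambda_t).
\]

For any law $\lambda$, Jensen's inequality also gives $\lambda(\operatorname{supp}Q)\ge e^{-D(Q\|\lambda)}$. By \eqref{eq:tc} and \eqref{eq:csiszar}, the vector $(r(Y_t))_t$ therefore lies in the support of $Q$ with probability at least
\[
e^{-\TC(Q)}\Pr(B)\ge e^{-O(n^{12})}\Pr(A).
\]
When it does, all $|Y_t|\le1$, and $\sum_tr(Y_t)$ is within $2^{1-n}$ of $\E[\sum_tr(Z_t)|B]$. Removing $r$ changes each of these two quantities by at most $2^{-n}$, which proves the theorem.
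\end{proof}

\subsection*{Proof of \thmref{thm:main}}

To apply \thmref{thm:event}, we need to bound the quadratic variation conditionally on an event which may be extremely rare. We will truncate the increments, and then show that such a bound holds for the \emph{worst} admissible sequence.

\begin{lemma}\label{lem:trunc}
Let $\delta,\delta'\le1/100$. Suppose that for every independent admissible sequence, $S=\sum_tY_t$ satisfies $\Pr(S>x)\le\delta$ and $\Pr(S<x-1)\le\delta'$. Let $m_t$ be a median of some fixed law in $\Pc_t$, let $\hat Y_t$ be $Y_t$ clipped to $[m_t-1,m_t+1]$, and let $\hat S=\sum_t\hat Y_t$. Then for every independent admissible sequence,
\[
\sum_t\Pr(Y_t>m_t+1)\le3\delta,\qquad\sum_t\Pr(Y_t<m_t-1)\le3\delta',
\]
\[
\Pr(\hat S>x)\le2\delta,\qquad\Var(\hat S)\le4,\qquad|\E\hat S-x|\le4 .
\]
\end{lemma}

\begin{proof}
Replacing the law of $Y_t$ by the fixed law with median $m_t$ shows that $\Pr(S-Y_t+m_t<x-1)\le2\delta'\le0.02$. Let $p_t=\Pr(Y_t>m_t+1)$. Consider the event that $t$ is the first time with $Y_t>m_t+1$, and that $S-Y_t+m_t\ge x-1$. These events are disjoint and imply $S>x$, so
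\[
\delta\ge\sum_tp_t\Big(0.98-\sum_{t'<t}p_{t'}\Big)_+\ge0.48\min\Big\{\sum_tp_t,\frac12\Big\}.
\]
This gives the first bound, and the second follows by reflection.

The event that $Y_t\ge m_t-1$ for all $t$ is increasing, has probability at least $0.97$, and implies $\hat S\le S$. The event $\hat S>x$ is increasing too, so Harris's inequality gives $0.97\Pr(\hat S>x)\le\delta$. Also $\Pr(\hat S<x-1)\le\delta'+3\delta$. Hence $\hat S\in[x-1,x]$ with probability at least $0.94$.

Let $U$ be the difference of two independent copies of $\hat S$, and let $u=\E U^2$. Then $\Pr(|U|>1)\le0.12$. As $U$ is a sum of independent symmetric variables bounded by $2$, we have $\E U^4\le3u^2+4u$. If $u\ge8$, the Paley--Zygmund inequality would give $\Pr(|U|>1)\ge(7/8)^2/3.5>0.2$. So $\Var(\hat S)=u/2\le4$. By Chebyshev's inequality, $|\hat S-\E\hat S|\le3$ with probability at least $5/9$, and the last bound follows.
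\end{proof}

The laws at different times can be chosen separately. So whenever a sum over $t$ is bounded for all independent admissible sequences, the bound remains true with a supremum over $\Pc_t$ inside the sum. In that form it applies to the conditional laws of any admissible sequence. We use this repeatedly.

\begin{proof}[Proof of \thmref{thm:main}]
We may assume that $R=1$ and $\delta\le1/100$. Clip each variable as in \lemref{lem:trunc}, and round it down to a finite grid in $[m_t-1,m_t+1]$ of mesh at most $\epsilon/(2T)$. The rounding lowers the sum by at most $\epsilon/2$. So the resulting independent sums have variance at most $9$ and mean within $5$ of $x$. Next, subtract from the $t$-th variable the infimum of its possible means, and subtract the total of these infima from $x$. Now $|x|\le5$, the modified laws are supported in $[-2,2]$ and have nonnegative means, and for every choice of them,
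\begin{equation}\label{eq:normal}
\sum_t\E Y_t\le10,\qquad\sum_t\E Y_t^2\le30,\qquad\Pr\Big(\sum_tY_t>x\Big)\le2\delta .
\end{equation}
Let $\mathcal Q_t$ be the closed convex hull of the modified laws at time $t$, a compact subset of a finite-dimensional simplex. The left-hand sides in \eqref{eq:normal} are continuous and affine in each law, so \eqref{eq:normal} holds for the families $\mathcal Q_t$ as well.

Let $y=x+\epsilon/2$, and define nondecreasing functions by
\[
u_T(a)=\mathbf 1\{a>y\},\qquad u_{t-1}(a)=\max_{\mu\in\mathcal Q_t}\int u_t(a+z)\,d\mu(z).
\]
Put $p=u_0(0)$. By backward induction, an adapted sequence with conditional laws in $\mathcal Q_t$ has sum larger than $y$ with probability at most $p$. The original sequence is clipped from above with probability at most $3\delta$. So the probability in the theorem is at most $3\delta+p$, and we may assume $p>0$.

From now on, let $S_t=Z_1+\cdots+Z_t$ be the finite Markov chain which draws $Z_t$ from a law $\mu_t$ attaining the maximum at $a=S_{t-1}$. The event $A=\{S_T>y\}$ has probability $p$.

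We first bound $\E[S_T|A]$. Let $\sigma$ be the first time at which $S_t>40$. On $\{\sigma\le T\}$ we have $S_\sigma\le42$, and splitting the later increments into drift and martingale parts gives $\E[(S_T-S_\sigma)^2|\Fc_\sigma]\le(10+\sqrt{30})^2\le16^2$. As $y\le6$, it follows that $\Pr(A|\Fc_\sigma)\ge3/4$ and $\E[\,|S_T|\,|\Fc_\sigma]\le58$ there. Hence $\Pr(\sigma\le T)\le4p/3$, and
\[
\E[S_T\mathbf 1_A]\le40p+58\cdot\tfrac43p\le120p .
\]

Given $A$ and the past, the law of $Z_t$ is $\mu_t$ reweighted by the nondecreasing function $z\mapsto u_t(S_{t-1}+z)$. Such a reweighting cannot decrease the mean of $4z-z^2$, which is nondecreasing on $[-2,2]$. Therefore
\[
\E\Big[\sum_t(4Z_t-Z_t^2)\,\Big|\,A\Big]\ge\E\Big[\sum_t\int(4z-z^2)\,d\mu_t\,\Big|\,A\Big]\ge-30 ,
\]
and so $\E[\sum_tZ_t^2|A]\le510$. By Markov's inequality, the event $A\cap\{\sum_tZ_t^2\le32^2\}$ has probability at least $p/2$.

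Apply \thmref{thm:event} to this event, with accuracy $\epsilon/100$. The averaged laws belong to $\mathcal Q_t$ by convexity. With probability at least $p/(2C_{\epsilon/100})$, their independent sum is at least $y-0.32\epsilon>x$. Comparing with \eqref{eq:normal}, we get $p\le4C_{\epsilon/100}\,\delta$, as required.
\end{proof}

\subsection*{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:max}]
We may assume that $x=1/2$ and $\delta\le1/100$. Apply \lemref{lem:trunc} with $\delta'=\delta$, and let $\hat S_k$ be the partial sums of the clipped $Z_t$. The probability that any clipping occurs is at most $6\delta$. Let $l_t$ and $r_t$ be the infimum and supremum of the clipped means at time $t$, and let $v_t$ be the supremum of the clipped variances. Put
\[
g_k=\sum_{t\le k}(v_t+r_t-l_t),\qquad h_k=\sum_{t\le k}l_t .
\]
The lemma gives $0\le g_k\le12$. An independent clipped sum up to time $k$ has variance at most $4$, and lies in $[-\frac12,\frac12]$ with probability at least $0.93$, so $|h_k|\le4$.

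Group the times $k$ by the cell of a square grid of mesh $(\epsilon/20)^2$ which contains $(g_k,h_k)$. There are $O(\epsilon^{-4})$ groups. If $k^*$ is the last time in the group of $k$, then
\[
\E[(\hat S_{k^*}-\hat S_k)^2|\Fc_k]^{1/2}\le\epsilon/20+2(\epsilon/20)^2\le\epsilon/8 .
\]
Applying Chebyshev's inequality at the first crossing time, we get
\[
\Pr\Big(\max_k|\hat S_k|>\frac{1+\epsilon}2\Big)\le\frac43\sum_{k^*}\Pr\Big(|\hat S_{k^*}|>\frac12+\frac\epsilon4\Big).
\]
By \thmref{thm:main}, applied to the sequence and to its negative, each term is at most $6\delta+2C_{\epsilon/4}\,\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:as}]
Fix $\epsilon\in(0,1)$ and an integer $m$ with $(1+\epsilon)^{-m}\le\epsilon$. Let $b_j=(1+\epsilon)^j$, and let $N_j$ be the number of $k$ with $a_k\le b_j$. For a sequence with partial sums $S_k$, put
\[
M_j=\max_{N_{j-m}\le k\le N_j}|S_k-S_{N_{j-m}}| .
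\]
Let $\delta_j$ be the supremum of $\Pr(M_j>(1+3\epsilon)b_j)$ over independent admissible sequences. For any such sequence, the hypothesis implies that almost surely only finitely many of these events occur. For $j$ in a fixed residue class modulo $m$, the events depend on disjoint sets of times. They are therefore independent, and a single independent admissible sequence gives each of them probability at least $\delta_j/2$. By the second Borel--Cantelli lemma, $\sum_j\delta_j<\infty$.

For any admissible sequence, Corollary~\ref{cor:max} and the first Borel--Cantelli lemma now show that almost surely $M_j\le(1+\epsilon)(1+3\epsilon)b_j$ for all large $j$. If $N_{j-1}<k\le N_j$, then $b_j\le(1+\epsilon)a_k$. Summing the bounds on $M_j,M_{j-m},\ldots$ gives
\[
\limsup_k\frac{|S_k|}{a_k}\le\frac{(1+\epsilon)^2(1+3\epsilon)}{1-\epsilon},
\]
and it remains to let $\epsilon\to0$.
\end{proof}

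\subsection*{Two Examples}

The first example shows that \thmref{thm:main} needs a hypothesis on the lower tail. Let $\Pc_t$ consist of the point mass at $0$ and a bet which wins $3^t$ with probability $\delta$, and loses $3^t$ otherwise. The sign of an independent sum is decided by its last bet, so the sum is positive with probability at most $\delta$. Betting until the first win gives a sum of at least $3$ with probability $1-(1-\delta)^T$. Rescaling the bets makes this gain as large as we like.

The second example shows that the constant must grow faster than $1/\epsilon$. Fix $k\ge2$ and a small $\eta>0$, and split time into blocks $i=0,\ldots,k-1$ of $k^2$ steps each. In block $i$, the family consists of the point mass at $0$ and a bet which equals
\[
2^i\ \text{ with probability }\ \frac{\eta^{2^i+1/(2k)}}k,\qquad -1\ \text{ with probability }\ \frac1k,\qquad 0\ \text{ otherwise}.
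\]
Consider the probability that the sum is at least $2^k-1$, as $\eta\to0$. Its leading order is $\eta^{2^k-1/2}$. This order arises only from exactly one win in each block and no losses, because the binary expansion is the unique shortest way to write $2^k-1$ as a sum of powers of two. For an independent sequence with $j_i$ bets in block $i$, the coefficient of this power is
\[
\prod_i\frac{j_i}k\Big(1-\frac1k\Big)^{j_i-1}\le\Big(1-\frac1k\Big)^{k(k-1)}\le e^{1-k}.
\]
If instead we bet in each block until the first win, the coefficient is $(1-(1-1/k)^{k^2})^k\ge1/2$. The hypotheses of \thmref{thm:main} hold with $x=2^k-2$ and $R=2^k+k^3$. Taking $\epsilon=1/(2R)$, we see that the constant in the theorem must be at least $e^{k-1}/2$. This is of order $\epsilon^{-\log_2e}$, where $\log_2e>1.44$. In particular, no universal constant works for $\epsilon=0$.

In both examples, the laws can be centered by adding a distant atom of arbitrarily small mass. So the same conclusions hold for martingales.

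\begin{thebibliography}{99}

\bibitem{austin} T.~Austin. Multi-variate correlation and mixtures of product measures. \emph{Kybernetika} 56, 2020.

\bibitem{bentkus} V.~Bentkus. On Hoeffding's inequalities. \emph{Ann. Probab.} 32:1650--1673, 2004.

\bibitem{bhlp} F.~Brand\~ao, A.~Harrow, J.~R.~Lee and Y.~Peres. Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. \emph{IEEE Trans. Inform. Theory} 66, 2020.

\bibitem{chang} M.-C.~Chang. A polynomial bound in Freiman's theorem. \emph{Duke Math. J.} 113, 2002.

\bibitem{csiszar} I.~Csisz\'ar. Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.} 12, 1984.

\bibitem{delapena} V.~de la Pe\~na and E.~Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.

\bibitem{gns} A.~Gupta, V.~Nagarajan and S.~Singla. Adaptivity gaps for stochastic probing: submodular and XOS functions. arXiv:1608.00673, 2016.

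\bibitem{hitczenko} P.~Hitczenko. On a domination of sums of random variables by sums of conditionally independent ones. \emph{Ann. Probab.} 22, 1994.

\bibitem{jakubowski} A.~Jakubowski. Principle of conditioning in limit theorems for sums of random variables. \emph{Ann. Probab.} 14:902--915, 1986.

\bibitem{klp} G.~Kuperberg, S.~Lovett and R.~Peled. Probabilistic existence of regular combinatorial structures. \emph{Geom. Funct. Anal.} 27, 2017.

\bibitem{shamir} O.~Shamir. A variant of Azuma's inequality for martingales with subgaussian tails. arXiv:1110.2392, 2011.

\end{thebibliography}

\end{document}
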